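\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scap}[2]{\langle #1,#2\rangle}
\newcommand{\Tacc}{T_{\mathrm{acc}}}

\title{Learning Many Interfering Memories with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how gradient descent stores $N$ associations in a linear memory with correlated embeddings.
Cabannes, \c Sim\c sek and Bietti bounded the margins of two interfering memories for an arbitrary learning rate.
We prove non-asymptotic bounds for any number of linearly independent tokens, any number of classes, any frequencies and any learning rate.
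The proof uses a Moreau envelope of the loss, which decreases at every step, even during loss spikes.
For well-conditioned embeddings and two classes, lower bounds then determine the worst-case number of steps to perfect accuracy, up to constants (one of them in an exponent) and a logarithmic factor in one regime.
With uniform frequencies, this number is of order $\sqrt N\log N$ at the classical stability threshold, $\sqrt N\log N/\log\log N$ at the best learning rate, and $N$ at very large learning rates.
Existing large-step guarantees are at least quadratic in $N$ in this setting.
\end{abstract}

\section{Introduction}

A language model has to store many associations between tokens.
Some of them are much more frequent than others, and their embeddings are rarely orthogonal, so an update that reinforces one association can damage another.
A single linear layer between fixed embeddings already displays this competition.
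The purpose of this paper is to measure its cost when the number of associations is large.

We use the model of \citet{cabannes2024learning}.
There are $N\ge2$ input tokens $x\in[N]$, with frequencies $p(x)>0$ and embeddings $e_x\in\R^d$, and $M\ge 2$ classes $y\in[M]$, with embeddings $u_y\in\R^d$.
A matrix $W\in\R^{d\times d}$ is fitted to a target map $f^*:[N]\to[M]$ through the cross-entropy loss
\begin{equation}
    \cL(W)=-\sum_{x}p(x)\log p_W(f^*(x)\,|\,x),\qquad p_W(y\,|\,x)\propto\exp(u_y^\top We_x),
\end{equation}
by gradient descent with a constant learning rate $\eta>0$,
\begin{equation}
    \label{eq:GD}
    W_0=0,\qquad W_{t+1}=W_t-\eta\nabla\cL(W_t).
\end{equation}
We say that $W$ \emph{stores} the token $x$ when all its margins
\[
    m_z(x;W)=(u_{f^*(x)}-u_z)^\top We_x,\qquad z\ne f^*(x),
\]
are positive.

\begin{problem}
    \label{pb}
    Determine how the margins, and the number of steps needed to store every token, depend on the number of tokens, on their frequencies and on the learning rate.
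\end{problem}

\citet{cabannes2024learning} treat orthogonal embeddings, for which the tokens decouple.
Their result on interference, Theorem~4 of their paper, bounds the margins of two correlated tokens for any $\eta$.
They also observe numerically that raising $\eta$ first shortens the time to perfect accuracy and can then lengthen it.
Later studies of related models assume orthogonal embeddings \citep{li2026muon,benhaim2026gap}, or handle non-orthogonal ones through a single step or an approximate dynamics \citep{kim2026sharp}.
Problem~\ref{pb} is also an instance of separable logistic regression.
There, the limit $t\to\infty$ is well understood \citep{soudry2018implicit,ji2019implicit,wu2023implicit}, and recent work bounds the length of the oscillatory phase caused by large steps \citep{wu2024large,tyurin2025perceptron,crawshaw2026tight,gong2026improved,wen2026tight,musat2026gradient}.
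These bounds have become sharp as $\eta\to\infty$ with the sample size and the margin fixed.
They are far from sharp in $N$ for our model, as Section~\ref{sec:param} explains.

\paragraph{Contributions.}
We address Problem~\ref{pb} in the overparameterized regime, where the $e_x$ are linearly independent.
\begin{itemize}
    \item We show that a Moreau envelope of the loss is a Lyapunov function of gradient descent for every learning rate (Theorem~\ref{thm:lyap}).
    \item We extend the two-token margin bounds to $N$ tokens and $M$ classes, after an explicit transient (Theorem~\ref{thm:main}). For two tokens, the guaranteed time to perfect accuracy drops from exponential to nearly linear in the frequency ratio.
    \item We prove nearly matching lower bounds on this time, for all learning rates and all levels of imbalance, with embeddings whose condition number is arbitrarily close to one (Theorem~\ref{thm:lower}).
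    \item We deduce a learning rate that is worst-case optimal up to a constant (Corollary~\ref{cor:best}). Much larger rates can lose a factor polynomial in $N$.
\end{itemize}

\section{The Parameters of Problem~\ref{pb}}
\label{sec:param}

This section fixes the quantities in which Problem~\ref{pb} will be answered.
Norms are Euclidean or Frobenius unless indicated otherwise.

\paragraph{Which embeddings.}
Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of the Gram matrix $G=(\scap{e_x}{e_{x'}})_{x,x'}$, and let
\[
    \Delta=\max_{y,z}\norm{u_y-u_z},\qquad
    \delta=\min_x\operatorname{dist}\big(u_{f^*(x)},\operatorname{conv}\{u_z:z\ne f^*(x)\}\big).
\]
The following assumption is in force throughout.
\begin{assumption}
    \label{ass}
    $\Lambda\Delta^2\le1$ and $\lambda\delta^2\ge1/\kappa$ for some $\kappa\geq 1$.
\end{assumption}
The first inequality is a choice of units, since multiplying the $e_x$ by $s$ and $\eta$ by $s^{-2}$ does not change the margins along \eqref{eq:GD}.
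The assumption therefore covers all linearly independent inputs and all outputs in convex position, and $\kappa$ is a condition number.
The number of classes may exceed $d$: unit outputs with pairwise inner products at most $1/2$ have $\Delta/\delta\le4$.
We write $c$ and $C$ for positive constants that depend only on $\kappa$ and may change from line to line.

\paragraph{Which frequencies and learning rates.}
The dynamics depends on $p$ and $\eta$ only through the effective steps $h_x=\eta p(x)$.
We summarize them by the largest step and the imbalance,
\[
    h=\eta\max_xp(x),\qquad R=\frac{\max_xp(x)}{\min_xp(x)}.
\]
The classical descent lemma requires $h=O(1)$. We put no restriction on $h$.

\paragraph{Which time scales.}
Two times are of interest.
One is the first time $\Tacc$ at which $W_t$ stores every token.
The other is the end of the transient, after which the loss decreases and every token stays stored.
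General bounds on both are expressed with the normalized margin $\gamma=1/\norm{W_\infty}$, where $W_\infty$ is the matrix of least norm whose margins are all at least one.
In our model $N\le\gamma^{-2}\le\kappa N$ (Lemma~\ref{lem:geom}).
Take uniform frequencies, so that $\eta=Nh$, and take $h\ge1$ and $M$ fixed.
The $O(\eta/\gamma^2)$ bounds on the transient \citep{wu2024large,musat2026gradient} then read $O(N^2h)$.
The $O(N/\gamma^2)$ bounds on $\Tacc$ for very large $\eta$ \citep{tyurin2025perceptron,musat2026gradient} read $O(N^2)$.
These results hold for all separable data, and we will gain a factor of at least $N$ on both by using Assumption~\ref{ass}.
\citet{gong2026improved} and \citet{wen2026tight} bound the transient by a power of $\log\eta$.
This is better than our bound on the transient when $\eta\to\infty$ with $N$ fixed, but the exponent, sharp in the latter work, is $N-2$ for linearly independent data.

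\section{A Lyapunov Function for Interacting Memories}

This section identifies a quantity that decreases along \eqref{eq:GD} when the loss does not.

Set $F=\eta\cL$, so that $W_{t+1}=W_t-\nabla F(W_t)$.
In the spirit of the particle picture of \citet{cabannes2024learning}, we give each token an error probability and a velocity,
\[
    g_x(W)=1-p_W(f^*(x)\,|\,x),\qquad v_x(W)=h_xg_x(W)\in(0,h).
\]
Differentiating the loss gives
\begin{equation}
    \label{eq:grad}
    -\nabla F(W)=\sum_xv_x(W)\,(u_{f^*(x)}-\bar u_x)e_x^\top,
\end{equation}
where $\bar u_x$ is the average of the $u_z$, $z\ne f^*(x)$, with weights proportional to $p_W(z\,|\,x)$.
For any vectors $b_x\in\R^d$, the quantity $\norm{\sum_xb_xe_x^\top}^2=\sum_{x,x'}G_{xx'}\scap{b_x}{b_{x'}}$ lies between $\lambda\sum_x\norm{b_x}^2$ and $\Lambda\sum_x\norm{b_x}^2$.
Hence
\begin{equation}
    \label{eq:frame}
    \kappa^{-1}\norm{v(W)}^2\le\norm{\nabla F(W)}^2\le\norm{v(W)}^2.
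\end{equation}
In words, the particles push against each other, but their velocities cannot cancel out.

A step of size $h$ can change an error probability by a factor exponential in $h$.
This suggests smoothing the loss at a comparable scale.

\begin{theorem}[Lyapunov function]
    \label{thm:lyap}
    Let $\omega=2\kappa e^{2h+2}$ and
    \[
        E(W)=\min_U\Big\{F(U)+\frac{\norm{W-U}^2}{2\omega}\Big\}.
    \]
    For every $\eta>0$ and every $W$, with $U$ the corresponding minimizer,
    \begin{equation}
        \label{eq:lyap}
        E(W-\nabla F(W))\le E(W)-\frac12\norm{\nabla F(U)}^2-\frac1{2\omega}\norm{\nabla F(W)}^2.
    \end{equation}
\end{theorem}
\begin{proof}
    Write $J=\scap{\nabla F(W)-\nabla F(U)}{W-U}=\sum_xh_xJ_x$.
    Scores and log-probabilities differ by a term that does not depend on the class, so
    \[
        J_x=\sum_z\big(p_W(z|x)-p_U(z|x)\big)\log\frac{p_W(z|x)}{p_U(z|x)}
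        \ge\big(g_x(W)-g_x(U)\big)\log\frac{g_x(W)}{g_x(U)}\ge0.
    \]
    Here we dropped the nonnegative term $z=f^*(x)$ and applied the log-sum inequality twice to the others.
    If $g_x(W)\ge e^{h+1}g_x(U)$, then $J_x\ge g_x(W)(1-e^{-h-1})(h+1)\ge hg_x(W)$, and so $h_xJ_x\ge v_x(W)^2$.
    Otherwise $v_x(W)\le e^{h+1}v_x(U)$.
    Summing over $x$ and using \eqref{eq:frame},
    \[
        \norm{\nabla F(W)}^2\le J+e^{2h+2}\norm{v(U)}^2\le J+\frac\omega2\norm{\nabla F(U)}^2.
    \]
    The optimality condition $W-U=\omega\nabla F(U)$ now yields
    \[
        \scap{\nabla F(W)}{W-U}=J+\omega\norm{\nabla F(U)}^2\ge\norm{\nabla F(W)}^2+\frac\omega2\norm{\nabla F(U)}^2.
    \]
    It remains to expand the square in $E(W-\nabla F(W))\le F(U)+\norm{W-U-\nabla F(W)}^2/(2\omega)$.
\end{proof}

Moreau envelopes serve as potentials in the analysis of subgradient methods by \citet{davis2019stochastic}, where they decrease up to an additive error.
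Here the exponential tail of the loss and \eqref{eq:frame} absorb that error.

\section{Many Particles Interfering}

This section bounds the margins of $N$ interacting memories, and then shows that the resulting time scales are attained.

\subsection{Growth of the Margins}

Three effects govern the transient.
First, up to logarithms, the iterates have norm at most of order $\sqrt N(1+h)$.
A rare token can thus have a negative margin of that order, which it repairs at speed at most $h/R$.
Second, the same norm bound limits the sum of all velocities over time to about $N(1+h)$, and each unstable step uses a constant amount of it.
Third, by \eqref{eq:lyap}, each unstable step lowers $E$ by at least a constant times $e^{-2h}$.
Appendix~\ref{app:upper} combines these facts into our main result.

\begin{theorem}[$N$ particles interacting]
    \label{thm:main}
    For all $N$, $M$, $f^*$, $p$ and $\eta>0$, there is a time
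    \begin{equation}
        \label{eq:T1}
        T_1\le C\Big[R\sqrt N\Big(1+\frac{\log(NRM)}h\Big)+\min\big\{N(h+\log M),\ \sqrt Ne^{4h}\big\}\Big]
    \end{equation}
    such that, for all $t\ge T_1$, the matrix $W_t$ stores every token and
    \begin{align}
        m_z(x;W_t)&\ge\log(\eta p(x)t)-\log(28\kappa\sqrt N)\qquad\text{for all $x$ and $z\ne f^*(x)$},\label{eq:margin}\\
        \norm{W_t}/\norm{W_\infty}&\le\log(ht)+C\big(h+\log(NRM)\big),\label{eq:norm}\\
        \cL(W_{t+1})&\le\cL(W_t)\le11\kappa N/(\eta t).\label{eq:loss}
    \end{align}
    In addition,
    \begin{equation}
        \label{eq:first}
        \Tacc\le CNR\Big(1+\frac{\log(NRM)}h\Big).
    \end{equation}
\end{theorem}

With orthogonal embeddings and two classes, the margin of $x$ behaves as $\log(\eta p(x)t)+O(1)$ for large $t$.
By \eqref{eq:margin}, interference costs at most $\frac12\log N+C$, whatever the frequencies, the learning rate and the number of classes.
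This cost is attained (Appendix~\ref{app:star}).
The smallest margin of any $W$ is at most $\norm W/\norm{W_\infty}$, so \eqref{eq:margin} and \eqref{eq:norm} also show that the normalized margin is optimal up to a relative error $C(h+\log(NRM))/\log(ht)$.
Letting $\eta\to0$ with $\eta t$ fixed gives the corresponding bounds for gradient flow, after time $C\sqrt N\log(NRM)/\min_xp(x)$.

\paragraph{Two particles.}
Let $N=M=2$ and $f^*(x)=x$, with frequencies $p_1\ge p_2$ and unit inputs of correlation $\alpha\in(-1,1)$.
In units where $\Delta^2=1/(1+|\alpha|)$, we can take $\kappa=(1+|\alpha|)/(1-|\alpha|)$.
\citet{cabannes2024learning} track the half-difference $\gamma_1$ and the half-sum $\gamma_2$ of the two margins.
Here $W_\infty$ is proportional to $(u_1-u_2)(e_1-e_2)^\top$, so $\gamma_2=\scap W{W_\infty}/\norm{W_\infty}^2$.
The margins are $\gamma_2\pm\gamma_1$, and \eqref{eq:margin} and \eqref{eq:norm} give the following.

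\begin{corollary}[Two particles]
    \label{cor:two}
    For every $\eta>0$ and every $t\ge C(R+R\log(2R)/h+h)$, both tokens are stored and
    \[
        \Big|\gamma_1(t)-\frac12\log\frac{p_1}{p_2}\Big|-C\ \le\ \gamma_2(t)-\log\big(\eta\sqrt{p_1p_2}\,t\big)\ \le\ C\big(h+\log(2R)\big).
    \]
\end{corollary}

For gradient descent, their Theorem~4 bounds $\gamma_2$ only from below, with $p_2$ in place of $\sqrt{p_1p_2}$, and bounds the deviation of $\gamma_1$ by a quantity of order $h+R$.
It thus certifies perfect accuracy only once $\log(\eta p_2t)$ is of order $h+R$.
Corollary~\ref{cor:two} is two-sided, and it replaces $R$ with $\log(2R)$.
It does not address the exact limit of $\gamma_1$, for which we refer to their analysis of the flow and to \citet{wu2023implicit}.

\subsection{Worst-Case Interference}

Each term in Theorem~\ref{thm:main} corresponds to a pattern of correlations between binary memories.

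\emph{Star.}
All frequent tokens compete weakly with one rare token.
Their effects add up to $\sqrt N$ times their own margins, which produces the first term of \eqref{eq:T1}.

\emph{Chain.}
Frequent and rare tokens alternate along a path.
Correcting one token erases the next, so errors are repaired one at a time.
This needs $h\gtrsim\log N$, since otherwise the waiting tokens build safe margins before the error reaches them.

\emph{Ring.}
For smaller $h$, an error can travel around a cycle of $e^{ch}$ tokens.
The logarithmic growth of the other margins slowly pulls these tokens back towards the decision boundary, so that the error survives for many laps.

Let $T^*(N,R,h)$ be the supremum of $\Tacc$ over all instances that satisfy Assumption~\ref{ass} and have $M=2$, $N$ tokens, imbalance at most $R$ and largest step $h$.
The three patterns are analyzed in Appendix~\ref{app:lower}.

\begin{theorem}[Worst-case time to perfect accuracy]
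    \label{thm:lower}
    Fix any $\kappa>1$. For all $h>0$, $N\ge2$ and $R\ge1$ with $NR\ge C$,
    \begin{align*}
        T^*(N,R,h)&\le C\Big[R\sqrt N\Big(1+\frac{\log(NR)}h\Big)+\min\Big\{NR,\ N(1+h),\ \sqrt Ne^{4h}\Big\}\Big],\\
        T^*(N,R,h)&\ge c\,\Big[R\sqrt N\Big(1+\frac{\log(NR)}h\Big)+\min\Big\{NR,\ \frac{N(1+h)}{\log(e+h)},\ \sqrt Ne^{ch}\Big\}\Big].
    \end{align*}
    The lower bound holds with unit input embeddings in dimension $d=N$, and for any $f^*$.
\end{theorem}

Apart from constants, including the one in the exponent, the two bounds differ by the factor $\log(e+h)$ in one term.
This factor plays no role when $R\le(1+h)/\log(e+h)$ or $R\ge(1+h)\sqrt N$.
For uniform frequencies, we obtain three regimes.
\begin{center}
\begin{tabular}{lccc}
    \toprule
    Step $h=\eta/N$ & $h\le\frac18\log\log N$ & $\log\log N\le h\le\log N$ & $h\ge C\log N$\\
    \midrule
    $T^*(N,1,h)$ & $\Theta(\sqrt N\log N/h)$ & $\sqrt N\,e^{\Theta(h)}$ & $\Theta(N)$\\
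    \bottomrule
\end{tabular}
\end{center}

\subsection{Choice of the Learning Rate}

In Theorem~\ref{thm:lower}, the first term decreases with $h$ and the second one increases.
Balancing them gives a result that is sharp up to a constant factor, proved in Appendix~\ref{app:end}.

\begin{corollary}[Best learning rate]
    \label{cor:best}
    Fix $\kappa>1$, and let $h_*=\log(R\log(NR))$. For $NR\ge C$,
    \[
        c\,R\sqrt N\,\frac{\log(NR)}{h_*}\ \le\ \inf_{h>0}T^*(N,R,h)\ \le\ T^*(N,R,h_*/8)\ \le\ C\,R\sqrt N\,\frac{\log(NR)}{h_*}.
    \]
\end{corollary}

Going past the stability threshold $h\asymp1$ therefore gains a factor of order $h_*$ in the worst case, and no more.
Going much further can be harmful.
For large $N$ and fixed $R$, the chain is a single instance on which all sufficiently large learning rates need $cNR$ steps, while $h=h_*/8$ needs at most $CR\sqrt N\log(NR)/h_*$.
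The slowdown that \citet{cabannes2024learning} observed with two tokens can thus grow polynomially with the number of memories.

\section{Discussion}

We have bounded the margins of any number of interfering memories under gradient descent, and identified the worst-case cost of imbalance and of large learning rates.
Several questions remain.
We did not determine the constant in the exponent of Theorem~\ref{thm:lower}, whether its factor $\log(e+h)$ is needed, or the sharp dependence on $\kappa$ and $M$.
The slow instances are carefully arranged, and random embeddings may be learned much faster.
Finally, \eqref{eq:frame} relies on linear independence, so our results do not cover $N>d$.

\appendix

\section{Gradient estimates}

We write $v(t)=v(W_t)$, $F_t=F(W_t)$ and $r_t=\norm{\nabla F(W_t)}$, and we let $a(t)=\sum_{s<t}v(s)$.
The inequalities $g\le-\log(1-g)\le g/(1-g)$ and $p_W(z|x)\le g_x$ for $z\neq f^*(x)$ give, at any $W$,
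\begin{equation}
    \label{eq:basic}
    \norm v_1\le F\le\frac{\norm v_1}{1-\max_xg_x},\qquad m_z(x;W)\ge\log\frac{1-g_x}{g_x}.
\end{equation}
In particular, $x$ is stored as soon as $g_x<1/2$. With \eqref{eq:frame}, we also get
\begin{equation}
    \label{eq:loj}
    F\le2\sqrt{\kappa N}\,\norm{\nabla F}\qquad\text{whenever }\max_xg_x\le1/2.
\end{equation}

\begin{lemma}
    \label{lem:geom}
    The following hold.
    \begin{enumerate}
        \item[(a)] $\norm{a(t)}^2\le\kappa\norm{W_t}^2$.
        \item[(b)] $W_\infty$ exists, $N\le\norm{W_\infty}^2\le\kappa N$, and $-\scap{\nabla F(W)}{W_\infty}\ge\norm{v(W)}_1$ for all $W$.
        \item[(c)] $0\preceq\nabla^2F(W')\preceq e^{\norm{W'-W}}\norm{v(W)}\,I$ for all $W,W'$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (a) Summing \eqref{eq:grad} over time gives $W_t=\sum_xa_x(t)(u_{f^*(x)}-\tilde u_x)e_x^\top$, where $\tilde u_x$ is again a convex combination of the $u_z$, $z\ne f^*(x)$. We conclude as for \eqref{eq:frame}.

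    (b) Projecting $u_{f^*(x)}$ on the convex hull of the other outputs gives a unit vector $n_x$ with $\scap{n_x}{u_{f^*(x)}-u_z}\ge\delta$ for all $z\ne f^*(x)$.
    Let $(e_x^*)$ be the dual basis of $(e_x)$ in its span. Its Gram matrix is $G^{-1}$.
    The matrix $\delta^{-1}\sum_xn_xe_x^{*\top}$ has all margins at least one, and squared norm at most $N/(\lambda\delta^2)\le\kappa N$.
    Conversely, $N\le\Delta^2\sum_x\norm{W_\infty e_x}^2\le\Delta^2\Lambda\norm{W_\infty}^2$.
    The last claim follows from \eqref{eq:grad}.

    (c) For any direction $V$,
    \[
        \nabla^2F(W')[V,V]=\sum_xh_x\operatorname{Var}_{z\sim p_{W'}(\cdot|x)}\big((u_z-u_{f^*(x)})^\top Ve_x\big)
        \le\sum_xv_x(W')\Delta^2\norm{Ve_x}^2\le\norm{v(W')}\norm V^2.
    \]
    Moreover, $g_x=\Sigma/(1+\Sigma)$ with $\Sigma=\sum_{z\neq f^*(x)}e^{-m_z(x;W)}$, and each margin is $1$-Lipschitz in $W$.
    Hence $g_x(W')\le e^{\norm{W'-W}}g_x(W)$.
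\end{proof}

The next lemma uses the split comparator of \citet{wu2024large}.
Thanks to \eqref{eq:frame}, it involves $h$ in place of $\eta$.

\begin{lemma}
    \label{lem:energy}
    Let $B(t)=\sqrt N\,(h+\log(e+Mht))$. For all $t\ge1$,
    \[
        \norm{W_t}\le3\sqrt\kappa B(t),\qquad\sum_{s<t}F_s\le2\kappa B(t)^2,\qquad\sum_{s<t}\norm{v(s)}_1\le3\kappa\sqrt NB(t).
    \]
\end{lemma}
\begin{proof}
    Let $b=\log(e+Mht)$ and $V=(b+h/2)W_\infty$, so that $\norm V\le\sqrt\kappa B(t)$. Then
    \[
        \norm{W_{s+1}-V}^2=\norm{W_s-V}^2+2\scap{\nabla F(W_s)}{bW_\infty-W_s}+h\scap{\nabla F(W_s)}{W_\infty}+r_s^2.
    \]
    The last two terms add up to at most $-h\norm{v(s)}_1+\norm{v(s)}^2\le0$.
    By convexity, the second term is at most $2F(bW_\infty)-2F_s$, and $F(bW_\infty)\le NhMe^{-b}\le N/t$.
    Summing over $s<t$,
    \[
        \norm{W_t-V}^2+2\sum_{s<t}F_s\le\norm V^2+2N\le3\kappa B(t)^2.
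    \]
    This gives the first two bounds.
    The third follows from $\norm{a(t)}_1\le\sqrt N\norm{a(t)}$ and Lemma~\ref{lem:geom}(a).
\end{proof}

We will use two elementary facts.
For $K,Q>0$ and $X\ge0$, we have $\log(e+QX)\le\log(e+2KQ)+X/(2K)$, so
\begin{equation}
    \label{eq:invert}
    X\le K\big(h+\log(e+QX)\big)\quad\Longrightarrow\quad X\le2K\big(h+\log(e+2KQ)\big).
\end{equation}
For positive $y$, $y'$ and $K$,
\begin{equation}
    \label{eq:recip}
    y'\le y-y^2/K\quad\Longrightarrow\quad1/y'\ge1/y+1/K.
\end{equation}

\section{Dynamics with $N$ particles - Proof of Theorem~\ref{thm:main}}
\label{app:upper}

\subsection{First time of perfect accuracy}

We count errors, as for the perceptron \citep{novikoff1962}.
If $1\le t\le\Tacc$, then at each time $s<t$ some token has $g_x\ge1/2$, so $\norm{v(s)}_1\ge h/(2R)$.
Lemma~\ref{lem:energy} gives $ht\le6\kappa NR(h+\log(e+Mht))$, and \eqref{eq:invert} with $X=ht$ proves \eqref{eq:first}.

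\subsection{Length of the unstable phase}

Let $K_0=12\kappa R\sqrt N$, and let $T_0$ be the smallest integer larger than $2K_0(1+\log(e+2K_0M)/h)$.
By its definition and by \eqref{eq:invert},
\begin{equation}
    \label{eq:T0}
    T_0\le CR\sqrt N\Big(1+\frac{\log(NRM)}h\Big),\qquad\text{and}\qquad\frac{B(t)}t<\frac h{12\kappa R}\quad\text{for all }t\ge T_0.
\end{equation}
Let $\tau$ be the first time at which $r_t\le1/(2\sqrt\kappa)$. We bound $\tau$ in two ways.

\subsubsection*{Bound from the sum of velocities}
If $1\le t\le\tau$, then $\norm{v(s)}_1\ge r_s>1/(2\sqrt\kappa)$ for all $s<t$.
Lemma~\ref{lem:energy} gives $t\le6\kappa^{3/2}N(h+\log(e+Mht))$.
Applying \eqref{eq:invert} with $X=t$ and $Q=Mh$, and using $\log(1+h)\le h$, we get
\begin{equation}
    \label{eq:tau1}
    \tau\le CN(h+\log(NM)).
\end{equation}

\subsubsection*{Bound from the Lyapunov function}
Let $E_t=E(W_t)$, with minimizer $U_t$.
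The sequence $E_t$ is positive, non-increasing by Theorem~\ref{thm:lyap}, and bounded by $F_t$.
Lemma~\ref{lem:energy} and \eqref{eq:T0} give
\[
    E_{T_0}\le\frac{2\kappa B(T_0)^2}{T_0}\le\frac{T_0h^2}{72\kappa R^2}.
\]
Consider a step $t\ge T_0$.
If some $g_x(U_t)\ge1/2$, then $\norm{\nabla F(U_t)}^2\ge h^2/(4\kappa R^2)$, and \eqref{eq:lyap} lowers $E$ by at least $h^2/(8\kappa R^2)$.
There are thus at most $T_0$ such steps.
At every other step, \eqref{eq:loj} and $\norm{\nabla F(U_t)}\le h\sqrt N$ give
\[
    E_t=F(U_t)+\frac\omega2\norm{\nabla F(U_t)}^2\le D\norm{\nabla F(U_t)},\qquad D=\sqrt N\Big(2\sqrt\kappa+\frac{\omega h}2\Big).
\]
By \eqref{eq:lyap} and \eqref{eq:recip}, such a step increases $1/E_t$ by at least $1/(2D^2)$.
Hence $E_{2T_0+n}\le2D^2/n$ for all $n\ge1$.
By the last term in \eqref{eq:lyap}, every step before $\tau$ lowers $E$ by at least $1/(8\kappa\omega)$.
Therefore $\tau\le2T_0+n+16\kappa\omega D^2/n$, and the choice $n=\lceil4D\sqrt{\kappa\omega}\rceil$ yields
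\begin{equation}
    \label{eq:tau2}
    \tau\le2T_0+C\sqrt N(1+h)e^{3h}\le2T_0+C\sqrt Ne^{4h}.
\end{equation}

We now set
\[
    S=\max(2\tau,T_0),\qquad T_1=4S.
\]
If the minimum in \eqref{eq:T1} is $\sqrt Ne^{4h}$, then \eqref{eq:T1} follows from \eqref{eq:T0} and \eqref{eq:tau2}.
Otherwise $\sqrt N\log2\le e^{4h}$, so $\log N\le8h+1$, and \eqref{eq:T1} follows from \eqref{eq:T0} and \eqref{eq:tau1}.

\subsection{The stable phase}

Suppose that $r_t\le1/(2\sqrt\kappa)$.
Then $\norm{v(t)}\le1/2$, and Lemma~\ref{lem:geom}(c) gives $0\preceq\nabla^2F\preceq2\norm{v(t)}I\preceq I$ on the segment $[W_t,W_{t+1}]$.
We have $\nabla F(W_{t+1})=(I-\bar H)\nabla F(W_t)$, where $\bar H$ is the average Hessian on this segment.
Together with Taylor's formula, this gives
\begin{equation}
    \label{eq:descent}
    r_{t+1}\le r_t,\qquad F_{t+1}\le F_t-(1-\norm{v(t)})\,r_t^2\le F_t-r_t^2/2.
\end{equation}
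By induction, \eqref{eq:descent} holds for all $t\ge\tau$.
As in the classical bound on gradient norms \citep{nesterov2012gradients}, it follows that
\begin{equation}
    \label{eq:tail}
    F_s\ge(t-s)\,r_t^2/2\qquad\text{for }\tau\le s\le t.
\end{equation}

\subsubsection*{Lower bound on the margins}
Summing \eqref{eq:tail} over $s\in[\tau,t)$ and using Lemma~\ref{lem:energy} gives $(t-\tau)^2r_t^2\le8\kappa B(t)^2$.
For $t\ge S$, we deduce from \eqref{eq:frame} and \eqref{eq:T0} that
\[
    \norm{v(t)}\le\frac{6\kappa B(t)}t<\frac h{2R}.
\]
From time $S$ on, every $g_x$ is therefore below $1/2$, and every token is stored.
Now \eqref{eq:loj}, \eqref{eq:descent} and \eqref{eq:recip} give $F_t\le8\kappa N/(t-S)$ for $t>S$, which proves \eqref{eq:loss}.

Let $t\ge T_1$ and $s=\lfloor t/2\rfloor\ge2S$.
Then $s-S\ge t/6$, so $F_s\le48\kappa N/t$, and \eqref{eq:tail} gives $r_t^2\le192\kappa N/t^2$. Thus
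\begin{equation}
    \label{eq:vel}
    r_t\le\norm{v(t)}\le14\kappa\sqrt N/t.
\end{equation}
By \eqref{eq:basic}, $m_z(x;W_t)\ge\log(1/(2g_x))=\log(h_x/(2v_x(t)))$, and \eqref{eq:margin} follows.

\subsubsection*{Upper bound on the norm}
We compare the length of the path with the decrease of $\log F$, as is usual for margin rates \citep{ji2019implicit}.
Let $\Gamma=\norm{W_\infty}$ and $t\ge T_1$.
By \eqref{eq:vel} and the definition of $T_0$,
\[
    \varepsilon_t:=\norm{v(t)}+\max_xg_x(W_t)\le14\kappa\sqrt N(1+R/h)/t\le T_0/t.
\]
Lemma~\ref{lem:geom}(b) and \eqref{eq:basic} give $\Gamma r_t\ge(1-\max_xg_x)F_t$.
With \eqref{eq:descent}, we obtain
\[
    \log\frac{F_t}{F_{t+1}}\ge\frac{F_t-F_{t+1}}{F_t}\ge\frac{(1-\varepsilon_t)r_t}\Gamma.
\]
Since $\sum_{s\ge T_1}\varepsilon_sr_s\le14\kappa\sqrt N\,T_0/(4T_0-1)\le5\kappa\sqrt N$, summation gives
\begin{equation}
    \label{eq:length}
    \norm{W_t}\le\norm{W_{T_1}}+\Gamma\log(F_{T_1}/F_t)+5\kappa\sqrt N.
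\end{equation}
By convexity, $F_{t+1}\ge F_t-r_t^2$, and we have $r_t\le\min(F_t,1/2)$.
Hence $F_{t+1}\ge F_t/2$ and $1/F_{t+1}\le1/F_t+2$.
Using $F_{T_1}\le11\kappa N/T_1$ and $hT_1\ge1$, we get
\[
    F_{T_1}/F_t\le1+2tF_{T_1}\le23\kappa Nt/T_1\le23\kappa Nht.
\]
Finally, Lemma~\ref{lem:energy} and \eqref{eq:T1} give $\norm{W_{T_1}}\le C\sqrt N(h+\log(NRM))$.
Dividing \eqref{eq:length} by $\Gamma\ge\sqrt N$ proves \eqref{eq:norm}. \qed

\section{Slow instances - Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\rho=(\kappa-1)/(\kappa+1)$ and $\Delta^2=\norm{u_1-u_2}^2=1/(1+\rho)$.
Let $A$ be a symmetric $N\times N$ matrix with zero diagonal and $\norm A_{\mathrm{op}}\le\rho$.
Choose unit vectors in $\R^N$ with Gram matrix $I-A$.
Let $e_x$ be the $x$-th vector if $f^*(x)=1$, and its opposite if $f^*(x)=2$.
These embeddings satisfy Assumption~\ref{ass}.

In the constructions below, we absorb the factor $\Delta^2\in[1/2,1]$ in the steps $h_x$ and in $h$. This only affects the constants $c$.
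Each token has a single margin $m_x$, and the dynamics becomes
\begin{equation}
    \label{eq:binary}
    m(t)=(I-A)\,a(t),\qquad a(t+1)=a(t)+v(t),\qquad v_x(t)=\frac{h_x}{1+e^{m_x(t)}},\qquad a(0)=0.
\end{equation}
Any steps $h_x\in[h/R,h]$ with maximum $h$ come from an admissible pair $(p,\eta)$.
It is therefore enough to choose $A$ and the $h_x$.

\subsection{Star}
\label{app:star}

\begin{lemma}
    \label{lem:star}
    If $NR\ge C$, some instance has $\Tacc\ge cR\sqrt N(1+\log(NR)/h)$.
\end{lemma}
\begin{proof}
    Take a center $0$ with step $h/R$, and $n=N-1$ leaves with step $h$.
    Set $A_{0x}=A_{x0}=\rho/\sqrt n$ for each leaf $x$, and set the other entries to zero. Then $\norm A_{\mathrm{op}}=\rho$.
    By symmetry, the leaves share one value $a_1(t)\ge0$, and their margin is at most $a_1(t)$. Hence
    \[
        e^{a_1(t+1)}\ge e^{a_1(t)}\Big(1+\frac h{1+e^{a_1(t)}}\Big)\ge e^{a_1(t)}+\frac h2.
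    \]
    Also $a_1(1)=h/2$. For $t\ge1$, it follows that
    \[
        m_0(t)=a_0(t)-\rho\sqrt n\,a_1(t)\le\frac1R\Big(ht-Q\max\Big\{\frac h2,\ \log\Big(1+\frac{ht}2\Big)\Big\}\Big),\qquad Q=\rho R\sqrt n.
    \]
    The right-hand side is nonpositive for $t\le Q/2$.
    Since $Q\ge\rho\sqrt{NR/2}$, we may assume that $\log Q\ge\max\{4,\frac14\log(NR)\}$.
    Then $X\le Q\log(1+X/2)$ holds at $X=\frac12Q\log Q$, and by concavity it holds for all smaller $X\ge0$.
    Thus $\Tacc>\frac Q2\max\{1,\log(Q)/h\}$.
\end{proof}

The star also shows that the term $\frac12\log N$ in \eqref{eq:margin} is needed.
For large $t$ the center is stored, so $a_0(t)\ge\rho\sqrt n\log(1+ht/2)$, which forces $\limsup tv_0(t)\ge\rho\sqrt n$.
As $v_0\le h_0e^{-m_0}$, we get $\liminf\,(m_0(t)-\log(h_0t))\le-\log(\rho\sqrt n)$.

\subsection{Prescribing the margins after one step}

For the chain and the ring, we set
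\[
    \alpha=\rho/20,\qquad n=\lfloor\alpha^2N/100\rfloor,\qquad C_1=32/\alpha^2,
\]
and we assume that $N$ and $h$ exceed a sufficiently large constant depending on $\alpha$.

Each construction has a \emph{core} of at most $2n$ tokens, whose coupling matrix has operator norm at most $4\alpha$.
The other $n_\circ\ge N/2$ tokens are \emph{primers}, which play the role of the setup sample of \citet{wen2026tight}.
They have step $h$, they are not coupled to each other, and each is coupled to the core token $x$ with weight $\theta_x/n_\circ$, where $|\theta_x|\le2$.
This part of $A$ has operator norm $\norm\theta/\sqrt{n_\circ}\le\alpha$, so $\norm A_{\mathrm{op}}\le5\alpha\le\rho$.
By symmetry, the primers share the same values $m_\circ$, $v_\circ$ and $a_\circ$. With sums running over the core,
\begin{equation}
    \label{eq:primer}
    m_x=a_x-\sum_{x'}A_{xx'}a_{x'}-\theta_xa_\circ,\qquad m_\circ=a_\circ-\frac1{n_\circ}\sum_x\theta_xa_x.
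\end{equation}
Since $a_x(1)=h_x/2$, we obtain a prescribed margin $m_x(1)=\mu_x$ by taking
\begin{equation}
    \label{eq:theta}
    \theta_x=\frac1h\Big(h_x-\sum_{x'}A_{xx'}h_{x'}-2\mu_x\Big),
\end{equation}
provided that this number lies in $[-2,2]$. Note also that $n/n_\circ\le10^{-4}$.

\subsection{Chain}

\begin{lemma}
    \label{lem:chain}
    If $N\ge C$ and $h\ge C_1\log N$, some instance has $\Tacc\ge cN\min\{R,h/\log h\}$.
\end{lemma}
\begin{proof}
    Let
    \[
        w=\max\Big\{\frac hR,\ \frac{6\log h}\alpha\Big\}\le h,\qquad L=1+\Big\lfloor\frac{\alpha h}{4w}\Big\rfloor\le h,
    \]
    so that $(L-1)w\le\alpha h/4\le Lw$.
    The core is a path $x_1,x_1',x_2,x_2',\dots,x_n,x_n'$ with weight $\alpha$ between neighbors.
    The tokens $x_j$ have step $h$, and the tokens $x_j'$ have step $w$. We prescribe
    \[
        \mu_{x_1}=-\frac{\alpha w}2,\qquad\mu_{x_j}=\alpha w\Big(L-\frac12\Big)\ge\frac{\alpha^2h}8\quad(j\ge2),\qquad\mu_{x_j'}=\frac{\alpha h}2.
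    \]
    These values lie in $[-\alpha h,\alpha h]$, so \eqref{eq:theta} gives $|\theta_x|\le2$.

    Let $t_j=1+(j-1)(L+1)$, $T=n(L+1)\le Nh$ and $\zeta=1/(Nh)$.
    The assumption on $h$ gives $he^{-\alpha^2h/16}\le\zeta$.
    A token with margin at least $\alpha^2h/16$ thus has velocity at most $\zeta$, and we call it \emph{frozen}.
    A token with margin at most $-\alpha^2h/16$ has velocity at least $h_x-\zeta$.
    We prove by induction on $t\in[1,T]$ that:
    \begin{enumerate}
        \item[(i)] the primers are frozen;
        \item[(ii)] $x_j'$ is frozen if $t\le t_j$, and has margin at most $-\alpha^2h/16$ if $t_j<t\le t_j+L$;
        \item[(iii)] $x_j$ has margin at least $2\log h$ if $t_j-L\le t<t_j$, has margin at most $-2\log h$ if $t=t_j$, and is frozen otherwise.
    \end{enumerate}
    In the first two cases of (iii), the velocity is at most $1/h$ and at least $h-1$, respectively.

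    \emph{Cumulated velocities.}
    Assume the claims at all times in $[1,t)$, and let $\bar a(t)=a(t)-a(1)$. By \eqref{eq:primer},
    \[
        m_x(t)=\mu_x+\bar a_x(t)-\alpha\sum_{x'\text{ neighbor of }x}\bar a_{x'}(t)-\theta_x\bar a_\circ(t).
    \]
    Since $T\zeta\le1$ and $L\le h$, the induction hypothesis gives $\bar a_\circ(t)\le1$ and
    \begin{align*}
        \bar a_{x_j}(t)&\le2\quad\text{if }t\le t_j,& h-1\le\bar a_{x_j}(t)&\le h+2\quad\text{if }t>t_j,\\
        \bar a_{x_j'}(t)&\le1\quad\text{if }t\le t_j+1,&|\bar a_{x_j'}(t)-iw|&\le1\quad\text{if }t=t_j+1+i,\ 0\le i\le L.
    \end{align*}
    At every time $s\in[1,t]$, we also have $m_{x_j'}(s)\ge\bar a_{x_j'}(s)-2\alpha(h+2)-2\ge\bar a_{x_j'}(s)-h/2$.
    So $x_j'$ is frozen whenever $\bar a_{x_j'}\ge h$, which gives $\bar a_{x_j'}(t)\le h+w+1\le3h$.

    \emph{Margins at time $t$.}
    Every core token has $a_x(t)\le4h$, so $m_\circ(t)\ge h/2-16hn/n_\circ\ge h/4$. This is (i).

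    If $t\le t_j$, then $m_{x_j'}(t)\ge\alpha h/2-4\alpha-2$.
    If $t=t_j+1+i$ with $0\le i<L$, then
    \[
        m_{x_j'}(t)\le\alpha h/2+iw+1-\alpha(h-1)+2\le-\alpha h/4+4.
    \]
    These two bounds give (ii).

    If $t>t_j$, then $m_{x_j}(t)\ge-\alpha h+(h-1)-6\alpha h-2\ge h/2$.
    If $t<t_j-L$, then $m_{x_j}(t)\ge\alpha^2h/8-5$.
    If $j\ge2$ and $t=t_j-L+i=t_{j-1}+1+i$ with $0\le i\le L$, then
    \[
        \big|m_{x_j}(t)-\alpha w(L-\tfrac12-i)\big|\le5.
    \]
    As $\alpha w/2\ge3\log h$, this margin is at least $2\log h$ for $i<L$, and at most $-2\log h$ for $i=L$.
    The remaining case $j=t=1$ holds by the choice of $\mu_{x_1}$. This proves (iii).

    By (ii) and (iii), some margin is negative at every $t\in[1,T]$.
    We conclude with $T\ge nL\ge n\alpha h/(4w)$.
\end{proof}

When $h/R\ge6\log(h)/\alpha$, we have $w=h/R$, and neither $A$ nor $p$ depends on $h$.
The same instance is then slow for all larger learning rates.

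\subsection{Ring}

\begin{lemma}
    \label{lem:ring}
    If $N\ge C$ and $C\le h\le C_1\log N$, some instance with uniform frequencies has $\Tacc\ge c\sqrt Ne^{ch}$.
\end{lemma}
\begin{proof}
    All steps are equal to $h$.
    Let $k=\lceil e^{\alpha^2h/64}\rceil$, so that $h\le k\le\sqrt N+1\le n-1$.
    The core consists of $n$ \emph{drivers}, one \emph{relay}, and a ring of $k$ tokens indexed by $\mathbb Z/k\mathbb Z$.
    The relay is coupled to each driver with weight $\alpha/\sqrt n$, and to each ring token with weight $\alpha/\sqrt k$.
    Neighbors on the ring are coupled with weight $\alpha$.
    These three parts have operator norms $\alpha$, $\alpha$ and $2\alpha$.

    We take $\theta=0$ for the relay.
    On the ring we prescribe $\mu_0=h/4$ and $\mu_1=-\alpha h$.
    For the other ring tokens and for the drivers, we prescribe $\mu=\log h$.
    Then \eqref{eq:theta} gives $\theta_x\in[0,2]$, so $A$ has nonnegative entries and
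    \[
        m_x(t+1)=m_x(t)+v_x(t)-\pi_x(t),\qquad\text{with a \emph{push}}\quad\pi_x(t)=(Av(t))_x\ge0.
    \]
    For $\varepsilon\in(0,1]$, we have
    \begin{equation}
        \label{eq:quiet}
        v_x(t)\le\varepsilon\ \text{ and }\ \pi_x(t)\le\varepsilon\quad\Longrightarrow\quad v_x(t+1)\le\varepsilon.
    \end{equation}
    Indeed, let $m_\varepsilon$ be the margin at which the velocity equals $\varepsilon$.
    The map $m\mapsto m+h/(1+e^m)$ has derivative at least $1-\varepsilon\ge0$ on $[m_\varepsilon,\infty)$, so $m_x(t+1)\ge m_\varepsilon+\varepsilon-\pi_x(t)\ge m_\varepsilon$.

    Set
    \[
        P=\frac{8h}{\alpha\sqrt k}\in[he^{-h},1],\qquad T=\frac{\alpha\sqrt n}{2P}=\frac{\alpha^2\sqrt{nk}}{16h}\ge c\sqrt Ne^{ch}.
    \]
    We prove by induction on $t\in[1,T]$ that, with $j=t\bmod k$:
    \begin{enumerate}
        \item[(i)] $v_\circ(t)\le1/8$, and the drivers and the ring tokens other than $j$ have velocity at most $1$;
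        \item[(ii)] $-\alpha h-1\le m_j(t)\le-\alpha h/2$ and $h/4\le m_{j-1}(t)\le h$.
    \end{enumerate}
    The lemma follows from (ii).
    Both claims hold at $t=1$, by the choice of $\mu$ and because $m_\circ(1)\ge h/4$.
    Assume that they hold up to some time $t\le T$.

    \emph{The drivers push the relay.}
    For a driver and $1\le s\le t$, the bound $v(s)\le1$ gives
    \[
        e^{m(s+1)}\le e^{m(s)}(1+2v(s))\le e^{m(s)}+2h.
    \]
    Since $e^{m(1)}=h$, we get $1+e^{m(s)}\le2hs$, that is, $v(s)\ge1/(2s)$.
    The push on the relay is therefore at least $\alpha\sqrt n/(2s)\ge P$ at all times $s\in[1,t]$.

    \emph{The relay pushes the ring.}
    Let $m$ and $v$ now refer to the relay.
    We have $m(1)\le h/2$, and $m$ grows by at most $h$ per step.
    It does not grow when $m\ge h$, since then $v\le he^{-h}\le P$.
    Hence $m\le2h$ on $[1,t]$.
    Write $m^+=\max(m,0)$.
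    If $m\le1$, then $v\ge h/(1+e)\ge1$, so $m^+ +v\ge1\ge P$ in all cases.
    It follows that $m^+(s+1)\le m^+(s)+v(s)-P$ for $s\in[1,t]$.
    Over any $k-2$ consecutive times in $[1,t]$, the velocities of the relay thus add up to at least $(k-2)P-2h\ge kP/2$.
    Over these times, each ring token receives a total push of at least $\alpha\sqrt kP/2=4h$.

    \emph{The next token is close to the boundary.}
    Let $i=j+1$ and $H=\alpha h/8$. We claim that $m_i(t)\le H+2$.
    Let $s_0=t-k+2$.
    By (i), $v_i\le1$ on the interval $\mathcal I=[\max(s_0,1),t]$.
    Moreover, $v_i\le he^{-H}\le1/k$ whenever $m_i\ge H$.

    We first show that $m_i<H$ at some time in $\mathcal I$.
    If $s_0<1$, then $i\in\{2,\dots,k-1\}$ and $m_i(1)=\log h<H$.
    If $s_0\ge1$, then $i=s_0-1\bmod k$, so $m_i(s_0)\le h$ by (ii).
    Having $m_i\ge H$ on all of $\mathcal I$ would then give $m_i(t)\le h+1-4h<0$, a contradiction.
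    After the last time in $\mathcal I$ at which $m_i<H$, the margin gains at most $1$ in the first step and at most $1/k$ in each later step.
    This proves the claim.

    \emph{The error moves forward.}
    By (ii), $h-1\le v_j(t)\le h$.
    Apart from the push $\alpha v_j(t)$ on the tokens $j\pm1$, every ring token receives a push of at most $2\alpha+\alpha h/\sqrt k+1/4\le1$.
    We also have $m_{j+1}(t)\ge0$, because $v_{j+1}(t)\le1$. Therefore
    \begin{gather*}
        -\alpha h-1\le m_{j+1}(t+1)\le H+3-\alpha(h-1)\le-\alpha h/2,\\
        h/4\le(1-\alpha)h-3\le m_j(t+1)\le h,\qquad m_{j-1}(t+1)\ge h/4-\alpha h-1\ge\log h.
    \end{gather*}
    This gives (ii) at time $t+1$, and shows that the tokens $j$ and $j-1$ then have velocity at most $1$.
    The ring tokens other than $j$ and $j\pm1$ keep a velocity at most $1$ by \eqref{eq:quiet}.
    The push on a driver is at most $\alpha h/\sqrt n+1/4\le1$.
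    The push on a primer is at most $2(n+k+h)/n_\circ\le1/8$.
    Applying \eqref{eq:quiet} to both completes the proof of (i).
\end{proof}

\subsection{End of the proof, and proof of Corollary~\ref{cor:best}}
\label{app:end}

\subsubsection*{Lower bound in Theorem~\ref{thm:lower}}
It suffices to bound $T^*$ from below by each of the two summands.
Lemma~\ref{lem:star} handles the first.
If $N$ or $h$ is bounded by a constant, the second summand is at most $CR\sqrt N$, and Lemma~\ref{lem:star} applies again.
Otherwise we use Lemma~\ref{lem:chain} when $h\ge C_1\log N$, and Lemma~\ref{lem:ring} when $h\le C_1\log N$.

\subsubsection*{Upper bound in Theorem~\ref{thm:lower}}
The bounds \eqref{eq:T1} and \eqref{eq:first} increase with $R$, so they hold for every instance of imbalance at most $R$.
We have $\Tacc\le T_1$ and $\log(2NR)\le2\log(NR)$.
Hence \eqref{eq:T1} gives the claim unless the minimum is $NR$.
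In that case $R\sqrt N\le e^{4h}$, so $\log(NR)\le8h$, and \eqref{eq:first} gives $\Tacc\le CNR$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:best}}
Let $l=\log(NR)$. For $NR\ge C$, we have $1\le h_*\le2l$, and $e^{h_*}=Rl$.
At $h=h_*/8$,
\[
    \sqrt Ne^{4h}=\sqrt Ne^{h_*/2}\le2\sqrt Ne^{h_*}/h_*=2R\sqrt N\,l/h_*,
\]
so Theorem~\ref{thm:lower} gives the upper bound.

For the lower bound, let $c_0$ be the constant in the exponent of the lower bound of Theorem~\ref{thm:lower}.
If $R\ge N^{1/4}$, then $l\le5h_*$, and the term $R\sqrt N$ suffices.
If $h\le h_*/c_0$, the term $R\sqrt N\,l/h$ suffices.
In the remaining case, $\sqrt Ne^{c_0h}\ge R\sqrt N\,l$.
The other two terms of the minimum are at least $N$, and $R\sqrt N\,l\le\frac54N^{3/4}\log N\le2N$.
Hence $T^*\ge cR\sqrt N\,l\ge cR\sqrt N\,l/h_*$. \qed

\end{document}
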